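# Detection of Background Nodes under Stochastic Block Models: A Critical Window of Width $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

Community extraction presupposes that a network has a background. We ask when the data can show that it has one. Our starting point is an example of Yuan, Liu, Li and Ma (Section S.5.1 of their supplement), in which the background is the exact average of two communities. Such a background affects no expected degree and adds no eigenvalue. For average degree much larger than $\sqrt n$, we show that it remains invisible even beyond the Kesten–Stigum threshold, until the signal exceeds that threshold by order $n^{-1/4}$.

Section 1 gives the model and a polynomial-time estimator of the background proportion. Section 2 states the exact limiting risk of deciding whether background is present, and shows that the estimator attains it. Section 3 compares the results with earlier work and explains their conditions. Section 4 discusses the exponent $1/4$, and Section 5 contains the proofs. Throughout, $c$ and $C$ are positive constants that can change between occurrences, $\Phi$ is the standard normal distribution function, and $\Rightarrow$ denotes weak convergence.

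## 1. Model and algorithm

### 1.1 Two communities with a neutral background

Let $\rho\in[1/3,1]$, with $\rho n$ an integer. A uniformly random set of $(1-\rho)n$ nodes forms the background, with label 3. Each remaining node independently receives label 1 or 2 with equal probability. Given the labels, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with edge-probability matrix

$$
\boldsymbol P=\begin{bmatrix}q+\Delta&q-\Delta&q\\ q-\Delta&q+\Delta&q\\ q&q&q\end{bmatrix},\qquad 0\le\Delta\le q\le \tfrac12 .
$$

The number of groups is $K=2$ if $\rho=1$, and $K=3$ otherwise. The matrix in the example of Yuan et al. has $\Delta=q$. All parameters may depend on $n$. Define

$$
\lambda=\frac{n\rho^2\Delta^2}{q(1-q)},\qquad \delta=\lambda-1,\qquad \kappa=\frac1\rho,\qquad \theta=\{nq(1-q)\}^{-1/2}.
$$

The Kesten–Stigum threshold is $\lambda=1$. We write $\mathbb P_{\rho,\lambda}$ for the law of $\boldsymbol A$, suppressing $q$.

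Set $x_i=\rho^{-1/2},-\rho^{-1/2},0$ for labels $1,2,3$, and let $\nu_\rho$ be the law of $x$. Then

$$
\mathbb E(A_{ij}\mid x)=q+a\,x_ix_j,\quad a=\sqrt{\lambda q(1-q)/n},\qquad \sum_i x_i^2=n,\quad \sum_i x_i^4=\kappa n .
$$

### 1.2 Estimation of the background proportion

Let $\ell=\lceil n^{1/4}\log^2n\rceil$. An *excursion* from node $i$ is a sequence $w=(v_0,\dots,v_\ell)$ of nodes such that $v_0=v_\ell=i$, no other $v_j$ equals $i$, $v_j\ne v_{j+1}$ for $0\le j<\ell$, and $v_{j-1}\ne v_{j+1}$ for $0<j<\ell$. Its *ends* are $v_1$ and $v_{\ell-1}$. For a symmetric matrix $\boldsymbol B$, put $B_w=\prod_{j<\ell}B_{v_jv_{j+1}}$.

**Algorithm 1.**

**Input:** *The adjacency matrix $\boldsymbol A$.*

**Output:** *An estimator $\hat\kappa$ of $\kappa=1/\rho$.*

1. *(Centering) With $\bar A$ the edge density, let $\hat q=(\lfloor n\bar A^{1/2}\rfloor/n)^2$ and $B_{ij}=A_{ij}-\hat q$.*

2. *(Counting) Compute*
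$$
T_1=\sum_i\sum_{w}B_w,\qquad T_2=\sum_i\sum_{(w,w')}B_wB_{w'} .
$$
*In $T_1$, $w$ ranges over excursions from $i$ with two distinct ends. In $T_2$, $(w,w')$ ranges over ordered pairs of excursions from $i$ with four distinct ends.*

3. *(Normalization) Return $\hat\kappa=nT_2/T_1^2$, or $1$ if $T_1=0$.*

For given $i$ and given ends, the sum of $B_w$ can be computed by a recursion over the last directed edge of the walk. Hence the algorithm runs in polynomial time. It requires neither $q$ nor $\lambda$.

## 2. Main results

The critical window is described by

$$
n^{1/4}\delta\to t\in(0,\infty). \tag{2.1}
$$

**Theorem 1.** *Suppose that $nq/\sqrt n\to\infty$, and let $\rho_0,\rho_1\in[1/3,1]$ be convergent sequences.*

(1) *Assume (2.1), and let $h=\lim t^2|\rho_1^{-1}-\rho_0^{-1}|/\sqrt{24}$. Under $\mathbb P_{\rho_0,\lambda}$,*
$$
\log\frac{d\mathbb P_{\rho_1,\lambda}}{d\mathbb P_{\rho_0,\lambda}}\Rightarrow N(-h^2/2,\,h^2).
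$$
*In particular, the smallest sum of type I and type II errors tends to $2\Phi(-h/2)$.*

(2) *If $\limsup n^{1/4}\delta\le0$, then $\|\mathbb P_{\rho_0,\lambda}-\mathbb P_{\rho_1,\lambda}\|_{\rm TV}\to0$.*

In case (2), every extraction method has asymptotically the same output distribution on a network without background as on one in which two thirds of the nodes are background.

**Theorem 2.** *Suppose that $nq/(\sqrt n\log^4n)\to\infty$, $\lambda$ is bounded and $\rho\in[1/3,1]$.*

(1) *If $n^{1/4}\delta\to\infty$, then $\hat\kappa-\kappa\to0$ in probability.*

(2) *Under (2.1), $\hat\kappa-\kappa\Rightarrow N(0,24/t^4)$.*

The two theorems match, including the constant. Fix $\beta\in(0,2/3)$ and $\Lambda>1$. For $0\le\delta\le\Lambda-1$, define the minimax risk of selecting $K$ by

$$
\mathcal R_n=\inf_{\hat K}\Big\{\sup_{1+\delta\le\lambda'\le\Lambda}\mathbb P_{1,\lambda'}(\hat K\ne2)+\sup_{\substack{1+\delta\le\lambda'\le\Lambda\\ 1/3\le\rho\le1-\beta}}\mathbb P_{\rho,\lambda'}(\hat K\ne3)\Big\}.
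$$

**Corollary 1.** *If $nq/(\sqrt n\log^4n)\to\infty$ and $n^{1/4}\delta\to t\in[0,\infty]$, then*

$$
\mathcal R_n\to2\Phi\Big(-\frac{\beta\,t^2}{4\sqrt6\,(1-\beta)}\Big).
$$

*For $t>0$, this limit is attained by selecting $K=3$ exactly when $\hat\kappa>1+\beta/\{2(1-\beta)\}$. In particular, $K$ can be selected consistently if and only if $n^{1/4}\delta\to\infty$.*

Theorem 1 rests on a result for Gaussian matrices. Let $W$ be a GOE matrix, with off-diagonal variance $1/n$ and diagonal variance $2/n$. For $\|x\|^2=n$, let

$$
Y=Y_\lambda=\frac{\sqrt\lambda}{n}xx^\top+W .
$$

Write $\mathbb G_\nu$ for the law of $Y$ when $x\sim\nu$, and $\mathbb G_*$ when $x$ has the uniform law $\nu_*$ on the sphere. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y$ and $v$ its leading unit eigenvector. Define

$$
X_n=(24n)^{-1/2}\sum_i(n^2v_i^4-3).
$$

For $F\subset[n]$ with $|F|\le2$, let $\nu_{\rho,F}$ be $\nu_\rho$ conditioned on $x_i\neq0$ for all $i\in F$. Thus $\nu_{\rho,\emptyset}=\nu_\rho$.

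**Theorem 3.** *Assume (2.1), let $\rho\in[1/3,1]$ converge, and put $\sigma=\lim t^2(\kappa-3)/\sqrt{24}$. For $\nu=\nu_{\rho,F}$, under $\mathbb G_*$,*

$$
X_n\Rightarrow N(0,1),\qquad \log\frac{d\mathbb G_\nu}{d\mathbb G_*}=\sigma X_n-\frac{\sigma^2}2+o_P(1).
$$

## 3. Comparison with existing studies

### 3.1 Comparison of results

(1) Yuan et al. select $K$ by the criterion of Hu et al. (2020) and assess this choice by simulation. They also observe numerically that the $K$th eigenvector is mostly noise when background is present. In our model, $\boldsymbol P$ has rank at most two. Therefore guarantees that require a large $K$th eigenvalue, such as those of Jin et al. (2023), do not apply.

(2) At a fixed distance below the threshold, contiguity results are available for block models (Banks et al., 2016) and spiked matrices (Perry et al., 2018). At a fixed distance above it, Abbe et al. (2020) consistently estimate moments of eigenfunctions, in the bounded-degree case, from weighted star counts. Algorithm 1 shares their idea of reading a moment from a subgraph count. Skeja et al. (2026) obtain sharp thresholds for low-degree tests between two planted models. To our knowledge, the window, the limiting risk and an efficient estimator were not known for our problem.

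(3) The communities themselves are easier to detect. For the two-community model against the Erdős–Rényi model, the optimal limiting error tends to zero as $\lambda\uparrow1$ (Banerjee and Ma, 2017). In the Gaussian model, an eigenvalue leaves the bulk on the scale $\delta\asymp n^{-1/3}$ (Bloemendal and Virág, 2013). The background requires a polynomially larger excess of signal.

(4) The closest work technically is Du and Huang (2026). They prove that the ratio of the Ising and spherical Sherrington–Kirkpatrick partition functions tends to one at criticality. Cheng et al. (2026) extend this to a window of width $n^{-1/3}\sqrt{\log n}$. We borrow from Du and Huang the reweighting by the spherical partition function and its two-spike representation. They also predict the cubic decay that we use, and note that their comparison needs overlaps of order $o(n^{-1/4})$. Theorem 3 treats the planted model at the scale $n^{-1/4}$ itself. There the ratio no longer tends to one, and we identify its limit.

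### 3.2 Explanation of the conditions

(1) The condition $nq\gg\sqrt n$ says that $\theta=o(n^{-1/4})$. Exchanging Bernoulli and Gaussian observations changes $\lambda$ by $O(\theta)$, which must be small compared with the window. We prove nothing for sparser networks. In particular, we do not cover $\Delta=q$ near the threshold, where the average degree is bounded.

(2) The bound $\rho\ge1/3$ gives the sub-Gaussian inequality in Lemma 1, and we do not claim that $1/3$ is optimal. Some restriction should be expected, because sufficiently sparse spikes are detectable below the threshold (Perry et al., 2018).

## 4. Additional discussions

### 4.1 Origin of the exponent

Informally, $\sqrt n\,v$ behaves like $\sqrt\delta\,x$ plus standard Gaussian noise. Changing $\rho$ at fixed $\lambda$ preserves the first three moments of $x_i$, so the first affected statistic is a fourth moment. Its shift has order $\delta^2$ and its sampling error has order $n^{-1/2}$. These balance at $\delta\asymp n^{-1/4}$.

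### 4.2 Difficulties encountered

(1) We must show that no other statistic does better. An ordinary second moment diverges in the window. We write the reweighted second moment as a mixture of moment generating functions, which can be evaluated to a factor $1+o(1)$.

(2) The comparison of block models with Gaussian models in Deshpande et al. (2017) concerns mutual information per node, whereas we need the information about a single bit. We exchange one edge at a time, as in the tensorization of the less-noisy order (Polyanskiy and Wu, 2020), and obtain inequalities in both directions.

(3) The walks in Algorithm 1 have polynomial length. We compute two moments by a diagram expansion in the manner of Feldheim and Sodin (2010). Normality then follows because the variance attains the Cramér–Rao bound.

## 5. The main proof

Six lemmas are stated first, and their proofs are collected in Section 5.5. For a prior $\nu$, let $M_\nu(\xi)=\mathbb Ee^{\xi R}$, where $R=x^\top x'/n$ and $x,x'$ are independent draws from $\nu$. Write $M_*=M_{\nu_*}$.

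**Lemma 1.** *Let $\nu=\nu_{\rho,F}$ with $\rho\ge1/3$. For all $\xi$,*

$$
M_\nu(\xi)\le Ce^{\xi^2/(2n)},\qquad M_*(\xi)\le e^{\xi^2/(2n)}.
$$

*Uniformly over $|\xi|\le C'n^{3/4}$, for any fixed $C'$,*

$$
M_\nu(\xi)/M_*(\xi)\le\exp\{(\kappa-3)^2\xi^4/(24n^3)+o(1)\}.
$$

**Lemma 2.** *Assume (2.1). For any $x$ with $\|x\|^2=n$,*

$$
\mathbb P(\mu_1\le2+\delta^2)\to1,\qquad \frac{(v^\top x)^2}{n}=(1+o_P(1))\delta,\qquad \sum_{k\ge2}(\mu_1-\mu_k)^{-2}=O_P(n/\delta).
$$

**Lemma 3.** *Assume (2.1). For large $n$ and all $R\in[\delta,1]$,*

$$
\mathbb P\{\lambda_{\max}(W+(1+R)e_1e_1^\top)\le2+R^2/4\}\le e^{-cnR^3}.
$$

**Lemma 4.** *In the setting of Theorem 3, $X_n\Rightarrow N(0,1)$ under $\mathbb G_*$, and $X_n\Rightarrow N(\sigma,1)$ under $\mathbb G_\nu$.*

**Lemma 5.** *Let $|U|\le9$ and $|s|\le3$ be random variables, and let $\lambda,\lambda'$ be bounded and $\theta\to0$. Given $(U,s)$, let $A\sim{\rm Bern}(q+as)$ and $y\sim N(\sqrt\gamma\,s,1)$, where $\gamma=\lambda'/n$. Uniformly in the law of $(U,s)$,*

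$$
\operatorname{Var}\mathbb E(U\mid A)=(1+O(\theta))\frac\lambda n\operatorname{Cov}(U,s)^2,
$$

$$
\frac{\gamma\operatorname{Cov}(U,s)^2}{1+9\gamma}\le\operatorname{Var}\mathbb E(U\mid y)\le\gamma(1+C\gamma)\operatorname{Cov}(U,s)^2+C\gamma^2\operatorname{Cov}(U,s^2)^2+C\gamma^3 .
$$

**Lemma 6.** *Assume the conditions of Theorem 2 and $\liminf n^{1/4}\delta>0$. Let $\tilde q=q+O(\sqrt q/n)$ be deterministic, and compute $T_1,T_2$ from $B_{ij}=(A_{ij}-\tilde q)/(na)$. Then*

$$
\mathbb ET_1\to1,\qquad\mathbb ET_1^2\to1,\qquad \mathbb E(nT_2)=\kappa+o(1),\qquad\mathbb E(nT_2)^2=\kappa^2+\frac{24}{n\delta^4}+o(1).
$$

### 5.1 Proof of Theorem 3

Theorem 1 depends on Theorem 3, so we begin with the latter. Let $\mathbb Q$ be the law of $W$, and put $b=\sqrt\lambda$. Define

$$
L_x=\exp(b\,x^\top Yx/2-n\lambda/4),\qquad Z=\int L_x\,d\nu_*,\qquad L_\nu=\frac{d\mathbb G_\nu}{d\mathbb G_*}=\frac1Z\int L_x\,d\nu .
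$$

The event $\mathcal E=\{\mu_1\le2+\delta^2,\ Z\ge1/n\}$ depends only on the spectrum, whose law is the same for all priors. Since $\mathbb G_*(Z<1/n)\le1/n$, Lemma 2 gives $\mathbb G_\nu(\mathcal E)=\mathbb G_*(\mathcal E)\to1$. We claim that

$$
\limsup\mathbb E_*(L_\nu^2\mathbb I_{\mathcal E})\le e^{\sigma^2}. \tag{5.1}
$$

*Step 1: a mixture representation.* By orthogonal invariance, $J(R)=\mathbb E_{\mathbb Q}(\mathbb I_{\mathcal E}L_xL_{x'}/Z)$ depends only on $R=x^\top x'/n$. The matrix $xx^\top+x'x'^\top$ is orthogonally equivalent to $n(1+R)e_1e_1^\top+n(1-R)e_2e_2^\top$. Hence

$$
J(R)=\int e^{\xi R}\,\omega(d\xi),
$$

where $\omega$ is the image, under $\xi=bn(Y_{11}-Y_{22})/2$, of the finite measure

$$
\mathbb I_{\mathcal E}Z^{-1}\exp\{bn(Y_{11}+Y_{22})/2-n\lambda/2\}\,d\mathbb Q .
$$

The measure $\omega$ is symmetric, and

$$
\mathbb E_*(L_\nu^2\mathbb I_{\mathcal E})=\int M_\nu\,d\omega,\qquad \int M_*\,d\omega=\mathbb G_*(\mathcal E)\le1. \tag{5.2}
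$$

*Step 2: large $\xi$.* For $R\in[0,1]$, a Gaussian change of measure gives

$$
J(R)\le ne^{n\lambda R^2/2}\,\mathbb P\{\lambda_{\max}(W+b(1+R)e_1e_1^\top+b(1-R)e_2e_2^\top)\le2+\delta^2\}.
$$

For $R\ge2\delta$, Lemma 3 bounds this probability by $e^{-cnR^3}$. Choose $C_1\ge2$ so large that $\delta R^2\le cR^3$ for $R\ge C_1\delta$. Since $n\delta^3\asymp n^{1/4}$,

$$
J(R)\le\exp(nR^2/2-cn^{1/4}),\qquad C_1\delta\le R\le1.
$$

For $C_1n\delta\le\xi_0\le n$, Markov's inequality with $R=\xi_0/n$ now gives

$$
\omega([\xi_0,\infty))\le\exp\{-\xi_0^2/(2n)-cn^{1/4}\}.
$$

By Lemma 1, the interval $[\xi_0,\xi_0+1]$ contributes at most $Ce^{-cn^{1/4}}$ to $\int M_\nu\,d\omega$. For $\xi\ge n$, we have $M_\nu(\xi)\le M_\nu(n)e^{\xi-n}\le Ce^{\xi-n/2}$, so this range contributes at most $Ce^{-n/2}J(1)\to0$. Therefore

$$
\int_{|\xi|>C_1n\delta}M_\nu\,d\omega\to0. \tag{5.3}
$$

*Step 3: the location of $\xi$.* Let $\pi$ be the law of $R$ under $\nu_*\otimes\nu_*$, and consider the measure $e^{\xi R}\pi(dR)\omega(d\xi)$. Its $\xi$-marginal is $M_*\,d\omega$. Its $R$-marginal $J\,d\pi$ is the law, restricted to $\mathcal E$, of the overlap of two independent posterior draws $x,x'$ under $\mathbb G_*$.

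Let $u,u'$ be the coordinates of these draws in the eigenbasis of $Y$. Given $Y$, the density of $u$ on the sphere is proportional to $\exp(b\sum_k\mu_ku_k^2/2)$. Write $(u_1,u_k)=r(\cos\phi,\sin\phi)$ and condition on the other coordinates. Then $\phi$ has density proportional to $e^{-z\sin^2\phi}$, where $z=br^2(\mu_1-\mu_k)/2$. Under this density $\mathbb E\sin^2\phi\le C/z$ for all $z>0$, so $\mathbb E(u_k^2\mid Y)\le C/(\mu_1-\mu_k)$. The coordinates have independent symmetric signs, and Lemma 2 gives

$$
\mathbb E\Big\{\Big(\frac1n\sum_{k\ge2}u_ku_k'\Big)^2\,\Big|\,Y\Big\}\le\frac C{n^2}\sum_{k\ge2}(\mu_1-\mu_k)^{-2}=O_P\Big(\frac1{n\delta}\Big)=o_P(\delta^2).
$$

Each posterior draw has the same joint law with $Y$ as the planted vector. Hence $|u_1u_1'|/n=(1+o_P(1))\delta$ by Lemma 2, and $|R|/\delta\to1$ in probability.

Given $\xi$, the density of $R$ is proportional to $e^{\xi R}(1-R^2)^{(n-3)/2}$. Its logarithm has second derivative at most $-(n-3)$, so the mean squared distance of $R$ from the mode is at most $1/(n-3)$. Uniformly over $|\xi|\le C_1n\delta$, the mode is $\xi/n+o(\delta)$. It follows that, for each $\varepsilon>0$, the set $\{(1+\varepsilon)n\delta<|\xi|\le C_1n\delta\}$ has vanishing mass under $M_*\,d\omega$.

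On $|\xi|\le C_1n\delta$, Lemma 1 bounds $M_\nu/M_*$ by a constant. On $|\xi|\le(1+\varepsilon)n\delta$, it gives the bound $\exp\{(1+\varepsilon)^4\sigma^2+o(1)\}$. Together with (5.2) and (5.3), this proves (5.1).

*Step 4: identification of the limit.* Let $(L,X)$ be a subsequential limit of $(L_\nu\mathbb I_{\mathcal E},X_n)$ under $\mathbb G_*$. By (5.1), $L_\nu\mathbb I_{\mathcal E}$ is uniformly integrable. For bounded continuous $f$, Lemma 4 therefore yields

$$
\mathbb E\{Lf(X)\}=\lim\mathbb E_\nu f(X_n)=\mathbb E\{e^{\sigma X-\sigma^2/2}f(X)\}.
$$

Thus $\mathbb E(L\mid X)=e^{\sigma X-\sigma^2/2}$, which has second moment $e^{\sigma^2}$. But $\mathbb EL^2\le e^{\sigma^2}$ by (5.1), so $L=e^{\sigma X-\sigma^2/2}$. This proves the theorem. Since $L>0$ and $\mathbb EL=1$, it also shows that $\mathbb G_\nu$ and $\mathbb G_*$ are mutually contiguous. □

### 5.2 Proof of Theorem 1

Assume (2.1). Fix $\alpha\in(0,1)$, let $U\sim{\rm Bern}(\alpha)$, and draw $x\sim\nu_{\rho_U}$. For data $D$ with likelihood ratio $L$ between $U=1$ and $U=0$, put

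$$
\mathcal V(D)=\mathbb E\operatorname{Var}(U\mid D)=\alpha(1-\alpha)\,\mathbb E_0\frac{L}{1-\alpha+\alpha L}. \tag{5.4}
$$

Let $\mathcal V_\alpha(h)$ be this quantity when $\log L\sim N(-h^2/2,h^2)$. It is continuous in $h$.

Fix $\varepsilon\in(0,1)$ and set $\lambda_\pm=1+(1\pm\varepsilon)\delta$. Apply Theorem 3 to both priors and subtract the two expansions. With contiguity and Lemma 4, this gives

$$
\mathcal V(Y_{\lambda_\pm})\to\mathcal V_\alpha\big((1\pm\varepsilon)^2h\big). \tag{5.5}
$$

For any further observation $O$,

$$
\mathcal V(D,O)=\mathcal V(D)-\mathbb E\operatorname{Var}\{\mathbb E(U\mid D,O)\mid D\}.
$$

All entries are independent given $x$. We may therefore apply Lemma 5 to one entry, conditionally on the others.

*First inequality.* Take $s=x_ix_j$. Since $\theta=o(\delta)$, Lemma 5 shows that for large $n$, replacing $A_{ij}$ by $(Y_{\lambda_+})_{ij}$ cannot increase $\mathcal V$. Replace all entries and add the diagonal to obtain

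$$
\mathcal V(\boldsymbol A)\ge\mathcal V(Y_{\lambda_+}). \tag{5.6}
$$

Call $D$ a *hybrid* if, at each position, it contains the entry of $\boldsymbol A$, the entry of $Y_{\lambda_-}$, or nothing. An entry of $Y_{\lambda_-}$ can be simulated from the corresponding entry of $Y_{\lambda_+}$. Hence the same argument shows that, under either prior and for any function $\chi$ of $x$ with $|\chi|\le9$,

$$
\operatorname{Var}\mathbb E(\chi\mid D)\le\operatorname{Var}\mathbb E(\chi\mid Y_{\lambda_+})\quad\text{for every hybrid }D. \tag{5.7}
$$

*Second inequality.* Let $\chi_F=\prod_{i\in F}x_i^2$, where $|F|\in\{1,2\}$. Under $\nu_\rho$, we have $\mathbb E\chi_F=1+O(1/n)$ and

$$
\mathbb E(\chi_F\mid Y_{\lambda_+})=\mathbb E\chi_F\cdot\frac{d\mathbb G_{\nu_{\rho,F}}}{d\mathbb G_{\nu_\rho}}.
$$

By Theorem 3 and contiguity, this bounded variable tends to one in probability. Using (5.7) for each value of $U$, we get, uniformly over $F$ and all hybrids,

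$$
\mathbb E\operatorname{Cov}(U,\chi_F\mid D)^2\le\mathbb E\{\mathbb E(\chi_F\mid U,D)-1\}^2\to0. \tag{5.8}
$$

Now start from $Y_{\lambda_-}$ and delete its diagonal entries one at a time. By Lemma 5, with $s=x_i^2$ and $\lambda'=\lambda_-/2$, and by (5.8), each deletion increases $\mathcal V$ by $o(1/n)$.

Next replace each off-diagonal entry by $A_{ij}$. Since $\theta=o(\delta)$, the coefficient of $\operatorname{Cov}(U,s)^2$ in Lemma 5 is larger for the Bernoulli entry. So each replacement increases $\mathcal V$ by at most

$$
Cn^{-2}\,\mathbb E\operatorname{Cov}(U,\chi_{\{i,j\}}\mid D)^2+Cn^{-3}=o(n^{-2}).
$$

Summing gives $\mathcal V(\boldsymbol A)\le\mathcal V(Y_{\lambda_-})+o(1)$.

Combine this with (5.5) and (5.6), and let $\varepsilon\downarrow0$. We obtain $\mathcal V(\boldsymbol A)\to\mathcal V_\alpha(h)$ for every $\alpha$. The likelihood ratio of $\boldsymbol A$ is tight under $U=0$. The values (5.4), for all $\alpha$, determine $\mathbb E_0(z+L)^{-1}$ for all $z>0$, and hence determine the law of $L$. Every subsequential limit is therefore the stated lognormal law. The smallest sum of errors is $\mathbb E_0\min(1,L)$, which tends to $2\Phi(-h/2)$. This proves (1).

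For (2), fix $t>0$ and let $\lambda'=1+tn^{-1/4}$, so that eventually $\lambda\le\lambda'$. Independently keep each entry with probability $\sqrt{\lambda/\lambda'}$, and otherwise redraw it from ${\rm Bern}(q)$. This maps $\mathbb P_{\rho,\lambda'}$ to $\mathbb P_{\rho,\lambda}$ for every $\rho$, and cannot increase total variation distance. Apply (1) and let $t\downarrow0$. □

### 5.3 Proof of Theorem 2

Passing to subsequences, we may assume that $\rho$ converges. The value of $\hat\kappa$ is unchanged when $\boldsymbol B$ is rescaled, so we use the scaling of Lemma 6.

First replace $\hat q$ by a deterministic $\tilde q=q+O(\sqrt q/n)$. Lemma 6 gives $T_1\to1$ in probability and $\hat\kappa=nT_2+o_P(1)$. It also gives (1).

Now assume (2.1). Let $Z_n$ and $\tilde Z_n$ be the values of $t^2(nT_2-\kappa)/\sqrt{24}$ under the centerings $q$ and $\tilde q$. Let $(Z,\tilde Z)$ be a subsequential limit under $\mathbb P_{\rho,\lambda}$. For small $h\ne0$ of a suitable sign, choose $\rho'\in[1/3,1]$ with $t^2(1/\rho'-\kappa)/\sqrt{24}\to h$. Along a further subsequence, $d\mathbb P_{\rho',\lambda}/d\mathbb P_{\rho,\lambda}$ converges jointly to some $L$. By Theorem 1, $\log L\sim N(-h^2/2,h^2)$.

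By Lemma 6, $Z_n$ has bounded second moment under both laws, and its means tend to $0$ and $h$. Le Cam's third lemma and uniform integrability give

$$
\mathbb EZ=0,\qquad\mathbb E(ZL)=h,\qquad\mathbb EZ^2\le1.
$$

Consequently,

$$
\mathbb E\Big(Z-\frac{L-1}h\Big)^2\le\frac{e^{h^2}-1}{h^2}-1=O(h^2),
$$

and the same bound holds for $\tilde Z$. As $h\to0$, $(L-1)/h\Rightarrow N(0,1)$. Hence $Z=\tilde Z\sim N(0,1)$. We have shown that $Z_n\Rightarrow N(0,1)$ and $\tilde Z_n-Z_n=o_P(1)$.

It remains to treat $\hat q$, for which we use Le Cam's discretization argument. Since $(\sum_ix_i)^2=O_P(n)$, we have $\bar A-q=O_P(\sqrt q/n)$. So the integer $\lfloor n\bar A^{1/2}\rfloor-\lfloor n\sqrt q\rfloor$ is tight. With probability arbitrarily close to one, $\hat q$ thus equals one of finitely many deterministic sequences $\tilde q$ of the above form. Both conclusions follow. □

### 5.4 Proof of Corollary 1

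The lower bound is Theorem 1 with $\rho_0=1$ and $\rho_1=\lfloor(1-\beta)n\rfloor/n$. When $t=0$, a constant rule gives the upper bound.

When $t>0$, take parameter sequences approaching either supremum for the stated rule. Along a subsequence, $n^{1/4}(\lambda'-1)\to t'\in[t,\infty]$. Under either hypothesis, $\kappa$ lies on the correct side of the cutoff, at distance at least $\beta/\{2(1-\beta)\}$. By Theorem 2, each error probability has limit superior at most $\Phi[-\beta t^2/\{2\sqrt{24}(1-\beta)\}]$. □

### 5.5 Proofs of the lemmas

*Proof of Lemma 1.* Put $r=\xi/n$ and $z=\log\cosh(r/\rho)$. Then $M_\nu(\xi)=\mathbb Ee^{zN}$, where $N$ is the size of the intersection of the two supports.

For $F=\emptyset$, $N$ is hypergeometric. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives

$$
M_\nu(\xi)\le\{1-\rho+\rho\cosh(r/\rho)\}^{\rho n}\le e^{nr^2/2}.
$$

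The last step uses $1-\rho+\rho\cosh y\le e^{\rho y^2/2}$. This holds coefficient by coefficient, because $\rho^{k-1}(2k-1)!!\ge1$ for $\rho\ge1/3$. For general $F$, use $\nu_{\rho,F}\le C\nu_\rho$.

In all cases $N-|F|$ is hypergeometric, and is therefore distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Also $\mathbb EN=\rho^2n+O(1)$ and $\operatorname{Var}N=\rho^2(1-\rho)^2n+O(1)$. For $r=O(n^{-1/4})$, we have $z=r^2/(2\rho^2)-r^4/(12\rho^4)+O(r^6)$, so

$$
\log M_\nu(\xi)=z\mathbb EN+\frac{z^2}2\operatorname{Var}N+O(nz^3)=\frac{nr^2}2+nr^4\Big\{\frac{(\kappa-3)^2}{24}-\frac14\Big\}+o(1).
$$

With $m=nr^2/2$, the moments of the uniform law on the sphere give

$$
M_*(\xi)=\sum_{k\ge0}\frac{m^k}{k!}\prod_{j<k}(1+2j/n)^{-1}.
$$

The product lies between $e^{-k(k-1)/n}$ and $1$. Jensen's inequality for the Poisson law with mean $m$ yields $e^{m-m^2/n}\le M_*(\xi)\le e^m$. Since $m^2/n=nr^4/4$, the lemma follows. □

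*Proof of Lemma 2.* Let $\zeta_1\ge\dots\ge\zeta_n$ be the eigenvalues of $W$. We use rigidity (Erdős et al., 2012, Theorems 2.1 and 2.2). With probability tending to one, $\max_k|\zeta_k|\le2+n^{-0.6}$, and the empirical distribution function of the $\zeta_k$ is uniformly within $n^{-0.9}$ of the semicircle distribution function.

Fix $\varepsilon\in(0,1)$, and put $b_\pm=\{1+(1\pm\varepsilon)\delta\}^{1/2}$ and $z_\pm=b_\pm+1/b_\pm$. Then $c\delta^2\le z_\pm-2\le\delta^2$. The semicircle integrals of $(z_\pm-y)^{-1}$ and $(z_\pm-y)^{-2}$ are $1/b_\pm$ and $1/(b_\pm^2-1)$. Integration by parts gives

$$
\frac1n\sum_k\frac1{z_\pm-\zeta_k}=\frac1{b_\pm}+o_P(\delta),\qquad\frac1n\sum_k\frac1{(z_\pm-\zeta_k)^2}=\frac{1+o_P(1)}{(1\pm\varepsilon)\delta}. \tag{5.9}
$$

Let $m_j(z)=x^\top(z-W)^{-j}x/n$. The eigenvectors of $W$ are Haar distributed. Given the spectrum, $m_j(z)$ thus has mean $n^{-1}\sum_k(z-\zeta_k)^{-j}$ and variance at most $2n^{-2}\sum_k(z-\zeta_k)^{-2j}$. At $z_\pm$, this variance is $O_P(1/(n\delta))$ for $j=1$ and $O_P(1/(n\delta^5))$ for $j=2$. Since $n\delta^3\to\infty$, the quantities $m_1(z_\pm)$ and $m_2(z_\pm)$ also have the expansions (5.9).

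On $(\zeta_1,\infty)$, both $m_1$ and $m_2$ decrease, and the eigenvalue equation gives

$$
m_1(\mu_1)=\lambda^{-1/2},\qquad (v^\top x)^2/n=\{\lambda m_2(\mu_1)\}^{-1}.
$$

Hence $\mu_1\in[z_-,z_+]$ with probability tending to one. This proves the first claim, and the second follows on letting $\varepsilon\downarrow0$. The third follows from (5.9) and the interlacing inequality $\mu_k\le\zeta_{k-1}$. □

*Proof of Lemma 3.* An orthogonal change of basis fixing $e_1$ makes $W$ tridiagonal with independent entries (Trotter, 1984). The diagonal entries are $N(0,2/n)$. The $k$th off-diagonal entry is distributed as $\chi_{n-k}/\sqrt n$, and has mean at least $1-(k+1)/n$.

Let $f_k=(1+R)^{1-k}$ and $S=\sum_{k\ge1}f_k^2\asymp1/R$. Let $H$ be the quadratic form of the spiked tridiagonal matrix at $(f_1,\dots,f_n)$. Then

$$
\mathbb EH\ge1+R+2\sum_{k\ge1}\Big(1-\frac{k+1}n\Big)f_kf_{k+1}\ge S\Big(2+\frac{R^2}{1+R}-\frac C{nR}\Big)\ge S\Big(2+\frac{R^2}3\Big),
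$$

where the last step uses $nR^3\ge n\delta^3\to\infty$. As a function of independent standard Gaussians, $H$ has squared Lipschitz constant at most $6S/n$. The event in the lemma forces $H\le S(2+R^2/4)$. By Gaussian concentration, its probability is at most $\exp(-cnSR^4)\le\exp(-cnR^3)$. □

*Proof of Lemma 4.* Given $x$ and $v^\top x$, the component of $v$ orthogonal to $x$ has uniform direction. By Lemma 2, we may therefore write $v=\pm y/\|y\|$, with $y=\tau x+g$. Here $g$ is standard Gaussian, and the random scalar $\tau$ equals $(1+o_P(1))\sqrt\delta$.

Let $s=\|y\|^2/n=1+\tau^2+O_P(n^{-1/2})$, and let $H_j$ be the monic Hermite polynomials. Then

$$
\sqrt{24n}\,s^2X_n=\sum_iH_4(y_i)-3n(s-1)^2,\qquad H_4(y_i)=\sum_{j=0}^4\binom4j\tau^jx_i^jH_{4-j}(g_i).
$$

After summation over $i$, the terms $j=1,2,3$ are $\tau^jO_P(\sqrt n)=o_P(\sqrt n)$, and the term $j=4$ is $n\kappa\tau^4$. Also $3n(s-1)^2=3n\tau^4+o_P(\sqrt n)$. Thus

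$$
X_n=(24n)^{-1/2}\sum_iH_4(g_i)+\sigma+o_P(1),
$$

and $\mathbb EH_4(g_i)^2=24$ gives the claim under $\mathbb G_\nu$. Under $\mathbb G_*$, $v$ is uniform, which is the case $\tau=0$. □

*Proof of Lemma 5.* Because $A$ is binary, $\operatorname{Var}\mathbb E(U\mid A)=\operatorname{Cov}(U,A)^2/\operatorname{Var}A$. Here $\operatorname{Cov}(U,A)=a\operatorname{Cov}(U,s)$ and $\operatorname{Var}A=q(1-q)(1+O(\theta))$. This gives the first formula. The lower bound for $y$ follows from $\operatorname{Var}\mathbb E(U\mid y)\ge\operatorname{Cov}(U,y)^2/\operatorname{Var}y$.

For the upper bound, let $\bar s=\mathbb Es$ and let $\varphi$ be the standard normal density. By Jensen's inequality, the density of $y$ is at least $e^{-9\gamma/2}\varphi(y-\sqrt\gamma\bar s)$. Therefore

$$
\operatorname{Var}\mathbb E(U\mid y)\le e^{9\gamma/2}\int\frac{[\mathbb E\{(U-\mathbb EU)\varphi(y-\sqrt\gamma s)\}]^2}{\varphi(y-\sqrt\gamma\bar s)}\,dy=e^{9\gamma/2}\sum_{k\ge1}\frac{\gamma^k}{k!}\operatorname{Cov}\{U,(s-\bar s)^k\}^2.
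$$

The covariance for $k=2$ is $\operatorname{Cov}(U,s^2)-2\bar s\operatorname{Cov}(U,s)$, and the terms $k\ge3$ sum to $O(\gamma^3)$. □

*Proof of Lemma 6.* Condition on $x$; all estimates below are uniform in $x$. Put $\eta=(q-\tilde q)/a=O(n^{-1/2})$. Since $|B_{uv}|\le\theta/\sqrt\lambda$,

$$
\mathbb EB_{uv}=\frac{x_ux_v+\eta}n,\qquad\mathbb EB_{uv}^2=\frac{1+O(\theta)}{n\lambda},\qquad\mathbb E|B_{uv}|^m\le\frac{1+C\theta}{n}\lambda^{-m/2}\theta^{m-2}\quad(m\ge2). \tag{5.10}
$$

The assumptions imply that $\ell\theta$, $\ell\eta$, $\ell^3/n$ and $\ell^7/n^2$ tend to zero, and that $\lambda^{-\ell}\le e^{-c\log^2n}$.

*Step 1: diagrams.* For $r,k\in\{1,2\}$, the moment $\mathbb E(n^{r-1}T_r)^k$ is a sum over systems of $rk$ excursions. There are $k$ roots, which may coincide, with $r$ excursions from each. The sum carries the prefactor $n^{g_0}$, where $g_0=k(r-1)$.

Let $G$ be the simple graph traced by a system. All its degrees are at least two, and each root has degree at least $2r$. Suppress the non-root vertices of degree two. This gives a multigraph, the *kernel*, with $V$ vertices, $E\le4\ell$ edges and degrees $d_u$. Put

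$$
g=E-V\ge0,\qquad j=\sum_u(d_u-3)=3g-E\ge-2.
$$

Excursions do not backtrack, so they traverse kernel edges completely. Let $m_f$ be the total number of traversals of the kernel edge $f$, and call $f$ *single* if $m_f=1$. Call the system *regular* if every excursion uses a single edge. A system is specified by the following four items.

(a) *The kernel.* It has at most two components, and $V\le2g+2$. There are at most $C^V$ choices of a spanning forest with marked roots, up to isomorphism. The remaining edges form a multiset of at most $g+2$ pairs, for which there are at most $(CE)^{g+2}$ choices. So there are at most $C^EE^g$ kernels.

(b) *The routes in the kernel.* We count these with the weight $\prod_f\theta^{(m_f-2)_+}$ supplied by (5.10). For $f=uv$, put $p_f=(4d_ud_v)^{-1/2}$. Since $d_u\le8\ell$, we have $\theta\le p_f\le1$ for large $n$, and hence $\theta^{(m_f-2)_+}\le p_f^{m_f-2}$. Along a closed route with $N$ steps, the product of the $p_f$ is $2^{-N}$ times its probability under simple random walk. These products sum to at most one over all closed routes from a given root. The weighted count is therefore at most

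$$
\prod_fp_f^{-2}=4^E\prod_ud_u^{d_u}\le C^EE^j,
$$

where we used $d_u\le2E$ and $\sum_u(d_u-3)_+\le j+2$.

(c) *The lengths of the kernel edges.* They sum to at most $4\ell$. In a regular system, choose one single edge for each excursion. Their lengths are determined by the others, which leaves at most $\binom{4\ell}{E-rk}\le C^EE^{-E}\ell^{E-rk}$ choices. For an irregular system, this bound is multiplied by $\ell^{rk}$, but (5.10) supplies the factor $\lambda^{-\ell/2}$.

(d) *The node names.* Put $y_i=(x_i^2+|\eta|)^{1/2}\le2$, so that $|x_ux_v+\eta|\le y_uy_v$. A suppressed vertex meets zero or two singly traversed edges, so summing over its name gives at most $n(1+|\eta|)$. A kernel vertex gives at most $2^{d_u}n$. Together with the factor $(1+C\theta)/n$ for each edge of $G$, the total is at most $C^En^{-g}$.

Multiplying these bounds and using $g\le E$, regular systems with given $(g,j)$ contribute at most

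$$
C^En^{g_0-g}\ell^{3g-rk}(E/\ell)^j
$$

in absolute value. Now use $E\le4\ell$ and $E\le3g+2$. For any $j_0\in[-2,2]$, regular systems with given $g$ and with $j\ge j_0$ contribute at most

$$
C^{g+1}(\ell^3/n)^{g-g_0}\,\ell^{\,k(2r-3)-j_0}. \tag{5.11}
$$

By the same calculation, all irregular systems together contribute at most $n^C\lambda^{-\ell/2}=o(1)$. From now on we consider regular systems only.

*Step 2: evaluation of even diagrams.* Consider a fixed diagram on $N\le4\ell$ vertices. Suppose that each vertex meets zero or two singly traversed edges, except for $m\le2$ vertices that meet four. Then

$$
\sum_{\text{injective names}}\ \prod_{uv\text{ single}}(x_ux_v+\eta)=(1+o(1))\kappa^mn^N. \tag{5.12}
$$

For $\eta=0$, this follows from $\sum x_i^2=n$, $\sum x_i^4=\kappa n$ and $\ell^2=o(n)$. The change due to $\eta$ is at most the sum, over all names, of $\prod y_uy_v-\prod|x_ux_v|$. This sum is $O(\ell|\eta|)n^N$.

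*Step 3: the main terms.* Set aside the case $r=k=2$ with coinciding roots. In all other cases, $j\ge k(2r-3)$, and $2g=\sum_u(d_u-2)\ge2g_0$. By (5.11), systems with $g>g_0$ contribute $O(\ell^3/n)$.

If $g=g_0$, the kernel has no vertices other than the roots, so $E\le rk$. Regularity then forces $k$ distinct roots, each carrying $r$ simple cycles, with no further intersections. By (5.12), these systems contribute $\kappa^{k(r-1)}+o(1)$. This proves the first three claims and gives the term $\kappa^2$ in the fourth.

*Step 4: coinciding roots with $r=k=2$.* Let $d\in[4,8]$ be the degree of the root. Each pair of excursions uses four distinct edges of $G$ at the root, once each. So $8-d$ of these edges are traversed twice. A kernel edge contains at most two of them, and regularity gives $E\ge4+(8-d)/2$. On the other hand, $j\ge d-3$ gives $E\le3g+3-d$. Hence $g\ge3$.

By (5.11) with $j_0=1$, systems with $g\ge4$ contribute $O(\ell^7/n^2)$. By (5.11) with $j_0=2$, those with $g=3$ and $j\ge2$ contribute $O(\ell^3/n)$.

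There remains $g=3$, $j=1$. Then $E=8$, $d=4$, and the four other kernel vertices have degree three. A kernel loop at the root would be a whole excursion traversed twice, which regularity excludes. So the root meets four distinct kernel edges, the *legs*, each traversed twice. The other four edges are single, one for each excursion. At the far end of a leg, the two traversals must continue along the two other half-edges, both of which are single.

Such a diagram is thus specified by one of the $4!$ matchings of the ends of the first pair with those of the second, and by the leg lengths $l_1,\dots,l_4\ge1$. All lengths up to $\ell/4$ are admissible, and larger ones contribute $o(1)$. By (5.10) and (5.12), the total is

$$
(1+o(1))\frac{4!}n\Big(\sum_{l\ge1}\lambda^{-l}\Big)^4+o(1)=\frac{24}{n\delta^4}+o(1).\qquad\square
$$

## Bibliography

Abbe, E., S. Li, and A. Sly (2020). Learning sparse graphons and the generalized Kesten–Stigum threshold. *arXiv*, 2006.07695.

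Banerjee, D. and Z. Ma (2017). Optimal hypothesis testing for stochastic block models with growing degrees. *arXiv*, 1705.05305.

Banks, J., C. Moore, J. Neeman, and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *arXiv*, 1607.01760.

Bloemendal, A. and B. Virág (2013). Limits of spiked random matrices I. *Probability Theory and Related Fields 156*, 795–825.

Cheng, Y., S.-H. Liu, Q.-M. Shao, and J.-Y. Xu (2026). Critical-window fluctuations and disorder universality for the Sherrington–Kirkpatrick model. *arXiv*, 2609.07446.

Deshpande, Y., E. Abbe, and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference 6*, 125–170.

Du, H. and B. Huang (2026). Fluctuations of the Sherrington–Kirkpatrick free energy at critical temperature. *arXiv*, 2607.02172.

Erdős, L., H.-T. Yau, and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics 229*, 1435–1515.

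Feldheim, O. N. and S. Sodin (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geometric and Functional Analysis 20*, 88–123.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Hu, J., H. Qin, T. Yan, and Y. Zhao (2020). Corrected Bayesian information criterion for stochastic block models. *Journal of the American Statistical Association 115*, 1771–1783.

Jin, J., Z. T. Ke, S. Luo, and M. Wang (2023). Optimal estimation of the number of network communities. *Journal of the American Statistical Association 118*, 2101–2116.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics 46*, 2416–2451.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning 2*, 1–24.

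Skeja, A., D. Gutiérrez Espinoza, F. Skerman, and A. S. Wein (2026). Sharp low-degree thresholds for planted-vs-planted testing. *arXiv*, 2606.05266.

Trotter, H. F. (1984). Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Advances in Mathematics 54*, 67–82.

Vatutin, V. A. and V. G. Mikhailov (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications 27*, 734–743.

Yuan, Q., B. Liu, D. Li, and Y. Ma. Community extraction of network data under stochastic block models. Supplementary material.
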